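# A DICHOTOMY FOR THE JOINT SPECTRAL RADIUS OF LARGE NONNEGATIVE MATRICES WITH INDEPENDENT UNCERTAINTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition the entries of a nonnegative $n\times n$ matrix into blocks, and let each block range over its own finite set of rational values. Blondel and Nesterov showed that the joint spectral radius $\rho$ of the resulting set is computable in polynomial time when the blocks are the rows, or the columns. We prove a converse. For every sufficiently large $n$ and every fixed partition, the inequality $\rho\le1$ is decidable in polynomial time if every block lies in a row or every block lies in a column, and it is undecidable otherwise. In particular, it is undecidable for two nonnegative matrices that differ in only two entries. We also show that nonnegativity cannot be dropped, even for asynchronous systems: for a rational $378\times378$ matrix with entries of both signs, it is undecidable whether its asynchronous iterations without delays stay bounded. By the same construction, no algorithm decides whether the Gauss–Seidel method converges for all under-relaxation parameters and all sequences of sweep orders.

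**Key words.** joint spectral radius, nonnegative matrices, independent uncertainty, undecidability, asynchronous systems, Gauss–Seidel method

**AMS subject classifications.** 15A18, 15B48, 03D35, 65F10, 93D09

## 1. Introduction

Let $\mathcal M$ be a finite set of $n\times n$ matrices, and consider the system

$$x_{t+1}=A_tx_t,\qquad A_t\in\mathcal M. \tag{1.1}$$

Its largest possible growth rate is the *joint spectral radius* (JSR)

$$\rho(\mathcal M)=\lim_{k\to\infty}\ \max_{A_1,\dots,A_k\in\mathcal M}\|A_k\cdots A_1\|^{1/k}.$$

We refer to [7] for its basic properties. Blondel and Tsitsiklis [4] proved that the inequality $\rho(\mathcal M)\le1$ is undecidable. This remains true in fixed dimension [2] and for positive matrices [13], and there is a continuous-time analogue [14]. In these reductions, one choice of a matrix changes many entries in concert.

The situation is different when parts of the matrix vary independently. Blondel and Nesterov [3] considered nonnegative matrices whose rows, or whose columns, are chosen independently of one another. They showed that the JSR is then attained by a single matrix and can be found by convex optimization. Their theorem has led to methods for optimizing the spectral radius [10, 12], to the hourglass sets of Kozyakin [9], and to entropy games [1]. It leaves two questions. Which other kinds of independence make the problem tractable? And is independence of any help for exact computation when signs are allowed?

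Our main result answers the first question in all sufficiently large dimensions. A kind of independence is a partition of the $n^2$ entries into blocks that vary separately. We prove that the refinements of the partition into rows and of the partition into columns are the only ones for which $\rho\le1$ is decidable on nonnegative matrices. There is no case of intermediate complexity. One coupled pair of entries in different rows and columns is enough for undecidability. So is a coupled pair in a row together with an independent coupled pair in a column.

For the second question we take the asynchronous systems of [3, Example 3]. At each step some coordinates of $x$ are replaced by those of $Ax$, and the others are kept. For $A\ge0$ the JSR of this system is $\max\{1,\rho(A)\}$. If arbitrary bounded delays are also allowed, convergence is characterized by $\rho(|A|)<1$ for all real matrices [5]. The case without delays was studied by Kozyakin [8]. He gave explicit boundedness criteria for $n=2$ and for positive matrices, and he showed that general sets of matrices admit no semialgebraic criterion. We prove that boundedness is undecidable for the asynchronous systems themselves.

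Both proofs start from the emptiness problem for probabilistic automata, as does [4], from which we also borrow the use of a reset letter. The difficulty is that we can no longer prescribe the order or the coordination of the elementary switches. We let the system enforce them. Every departure from the intended schedule costs a small amount of growth, and the computation is performed at a still smaller scale. Charging a fixed cost per defect is the idea of the Peierls argument in statistical mechanics [11].

Our threshold on the dimension is very large, and we do not try to reduce it. We make no claim about the decidability of the strict inequality $\rho<1$.

Section 2 states the dichotomy and proves its tractable half. Section 3 proves the other half. Section 4 treats asynchronous systems, and section 5 gives applications.

**Notation.** We write $\langle x,y\rangle=x^Ty$, and $x^{(i)}$ for the entries of $x$. The coordinate vectors are $e_i$, the vector of ones is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of $S$. A finite set $u\subset\mathbb Z$ is identified with its indicator sequence $(u_t)$. For a word $\boldsymbol\sigma=\sigma_1\cdots\sigma_k$ we put $B_{\boldsymbol\sigma}=B_{\sigma_k}\cdots B_{\sigma_1}$.

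## 2. Independence patterns

A *pattern* is a partition $\Pi$ of $\{1,\dots,n\}^2$ into blocks. A *$\Pi$-product* is a set

$$\mathcal M=\{A:\ (A_{ij})_{(i,j)\in I}\in Q_I\ \text{ for all } I\in\Pi\},$$

where each $Q_I$ is a nonempty finite set of nonnegative rational arrays, given as a list. We call $\Pi$ *aligned* if every block lies in a row, or if every block lies in a column. The following lemma is a direct consequence of [3]; see also [1, Theorem 18].

**LEMMA 1.** *For aligned patterns, the inequality $\rho(\mathcal M)\le1$ can be decided in time polynomial in $n$ and in the size of the lists.*

*Proof.* By transposition, assume that the blocks lie in rows. The JSR of a block triangular family is the largest JSR of its diagonal blocks. So we may assume that the graph of entries that can be nonzero is strongly connected.

By [3, Theorem 2], $\rho(\mathcal M)$ is the infimum of the numbers $\lambda$ for which some $x>0$ satisfies $Ax\le\lambda x$ for all $A\in\mathcal M$. If $\rho(\mathcal M)\le1$, a limit of such vectors, normalized, gives a nonzero $x\ge0$ with $Ax\le x$ for all $A$. Strong connectivity implies $x>0$. Hence $\rho(\mathcal M)\le1$ if and only if the system

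$$x\ge\mathbf 1,\qquad \sum_{I\text{ in row } i}\ \max_{q\in Q_I}\sum_{(i,j)\in I}q_{ij}x^{(j)}\le x^{(i)},\quad i=1,\dots,n,$$

is feasible. With one more variable per block, this is a linear program. $\square$

We use one known undecidability result. Given two rational row-stochastic $20\times20$ matrices, it is undecidable whether some product of them has its $(2,1)$ entry greater than $1/20$. This is due to Hirvensalo [6], in the form given in [13, Theorem 6]. Subtracting the threshold and rescaling, we see that the following problem is undecidable.

> *Given rational $20\times20$ matrices $B_1,B_2$ and rational vectors $\alpha,\beta$, all of Euclidean norm at most $1$, is there a word $\boldsymbol\sigma$ with $\langle\alpha,B_{\boldsymbol\sigma}\beta\rangle>0$?*

We call these data an *instance*, and we call the instance *solvable* if there is such a word.

**THEOREM 1.** *There is an integer $n_0$ such that the following holds for every $n\ge n_0$ and every pattern $\Pi$ of size $n$.*

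1. *If $\Pi$ is aligned, then $\rho(\mathcal M)\le1$ is decidable in polynomial time for $\Pi$-products.*
2. *Otherwise it is undecidable. More precisely, from an instance one can compute a $\Pi$-product $\mathcal M$ of at most four matrices such that $\rho(\mathcal M)>1$ if the instance is solvable, while the set of all products of matrices in $\mathcal M$ is bounded if it is not.*

Some restriction on $n$ is necessary.

*Example 1.* Let $n=2$, and let the diagonal be the only block with two entries. This pattern is not aligned. By monotonicity, the off-diagonal entries may be fixed at their largest values. The matrices are then all triangular, or all symmetric after a common diagonal similarity. In both cases the JSR is the largest of their spectral radii.

## 3. Nonaligned patterns

We will take small perturbations of a stochastic matrix. To second order, the logarithm of the growth produced by a switching sequence $u$ is a negative multiple of an *energy*

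$$E(u)=\sum_t\sum_{k\ge0}p_ku_tu_{t-k},$$

where finitely many $p_k$ are nonzero. The coefficient $p_1$ is imposed by the positions of the uncertain entries. We can choose $p_0$ freely, and the other coefficients provided that they are small. We first design the energy, then the matrices, and finally the computation.

### 3.1. A code made of distances

Put $N=42$, $P=84$, and $L=4^{252}$. A *symbol* is a pair $(i,\sigma)$ with *phase* $i\in\mathbb Z/P\mathbb Z$ and *letter* $\sigma\in\{0,1,2\}$. Draw an arc from $(i,\sigma)$ to $(i+1,\sigma')$ if $\sigma'=\sigma$ or if $N$ divides $i$. A walk in this graph is thus divided into *frames* of $N$ symbols, and each frame carries one freely chosen letter.

Give the $252$ symbols $q$ the distinct lengths $s(q)=L+4^j$, $0\le j<252$. Let $\mathcal D_1$ be the set of these lengths. Let $\mathcal D$ be the set of total lengths of walks with between $1$ and $P-1$ symbols. The phases of such a walk are distinct and form a proper arc of $\mathbb Z/P\mathbb Z$. Reading digits in base $4$ gives two facts.

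- **(D1)** An element of $\mathcal D$ determines its walk.
- **(D2)** Suppose that, in a sequence of symbols, any two and any three consecutive lengths add up to an element of $\mathcal D$. Then the sequence or its reverse is a walk.

For (D2), note that a sum of at most three lengths determines its terms. So consecutive symbols are joined by an arc, and three consecutive symbols have distinct phases, which excludes a change of direction.

The symbols will be encoded by the gaps between copies of a fixed finite set $F$. Given $\ell$, a *cluster* is a nonempty finite set of integers whose consecutive points are at distance at most $2\ell$.

**LEMMA 2.** *Let $p_1$ be rational and let $c>0$. There are $\ell\ge3$, a set $F\subset\{0,\dots,\ell-1\}$ containing $0$ and $\ell-1$, a number $\kappa>0$, and rationals $p_0,p_2,\dots,p_{2\ell}$ with the following properties: $|p_k|\le c/\ell$ for $k\ge2$, $E(F)=0$, and $E(C)\ge\kappa|C|$ for every cluster $C$ that is not a translate of $F$.*

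*Proof.* Suppose that $p_1\ge0$. Take $\ell=3$, $F=\{0,2\}$, and, for a small rational $\mu>0$,

$$p_0=\mu,\qquad p_2=-2\mu,\qquad p_3=\dots=p_6=14\mu.$$

Then $E(F)=0$, and the other clusters of diameter at most $2$ have energy at least $\mu$. A cluster of diameter at least $3$ contains a pair at distance between $3$ and $6$. The same is true of any four of its consecutive points, so it has at least $|C|/7$ such pairs. Hence $E(C)\ge(\mu-2\mu+2\mu)|C|$.

Suppose that $p_1<0$. Take $F=\{0,\dots,\ell-1\}$ and

$$\mu=\frac{-p_1}{\ell^2-2},\qquad p_0=-p_1+(3-2\ell)\mu,\qquad p_2=\dots=p_{2\ell}=2\mu.$$

For large $\ell$ we have $2\mu\le c/\ell$. An interval of $j\le2\ell+1$ points has energy

$$p_0j+p_1(j-1)+\mu(j-1)(j-2)=\mu(j-\ell)^2,$$

and each further point adds $(2\ell+1)\mu$. A cluster made of $r$ maximal intervals of sizes $j_1,\dots,j_r$ therefore has energy at least $\mu X$, where $X=\sum_i|j_i-\ell|+2(r-1)$. Unless the cluster is a translate of $F$, we have $X\ge r$, and so $|C|\le(\ell+1)X$. $\square$

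Put $D=5\ell$ and $K=PLD$. A translate $F+\tau$ is an *event* at time $\tau$. A *forward chain* is a union of events at times $\tau_1<\dots<\tau_k$, where $\tau_j-\tau_{j-1}=Ds(q_j)$ for some walk $q_1,\dots,q_k$. A *backward chain* has the same gaps in the reverse order. A single event is a chain. The *window* of an integer $s$ is the set $\{k:|k-sD|<\ell\}$.

**LEMMA 3.** *For every rational $p_1$ there are $\ell$, $F$, and rationals $\lambda>0$ and $p_0,p_2,\dots,p_K$ such that:*

- **(a)** $|p_k|\le1/(160K)$ *for $k\ge2$;*
- **(b)** *on the window of $s\in\mathcal D$, the coefficient $p_k$ equals $-\lambda$ if $s\in\mathcal D_1$, and $0$ otherwise;*
- **(c)** *every chain has energy $\lambda|F|^2$;*
- **(d)** *every finite set $u$ can be cut into at most $E(u)/\lambda$ consecutive pieces, each of which is a chain or a single point.*

*Proof.* Let $E'$ be the energy given by Lemma 2 for $c=1/(1600PL)$. Define a second energy $E''$ by $p''_0=|F|$ and, for $1\le k\le K$,

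$$p''_k=\begin{cases}-1&\text{on the windows of }\mathcal D_1,\\ 0&\text{on the windows of }\{0\}\cup(\mathcal D\setminus\mathcal D_1),\\ 1009|F|^2&\text{elsewhere.}\end{cases}$$

Let $E=E'+\lambda E''$, where $\lambda\le\kappa/(2K+2)$ is small enough for (a). The coefficient $p_1$ is unchanged, and (b) is clear.

A chain has $E'=0$. Each of its events contributes $|F|^2$ to $E''$, and each pair of consecutive events contributes $-|F|^2$. Other pairs contribute nothing, since they either use a window with coefficient $0$ or are separated by more than $K$. This proves (c).

For (d), split $u$ into maximal clusters. Those that are translates of $F$ are the events of $u$. Call the points of the other clusters *stray*. Two events whose times differ by $\tau$ form a *bond* if $\tau\in D\mathcal D_1$. They form a *conflict* if $\tau\le K-\ell$ and $\tau\notin D\mathcal D$.

A bond contributes $-|F|^2$ to $E''$. In a conflict, both distances $\tau\pm(\ell-1)$ occur. They cannot lie in two different windows, and they lie in the same window only if $\tau$ is its center. So a conflict contributes at least $1008|F|^2$. All other pairs of events contribute nonnegative amounts.

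Call an event *clean* if it is in no conflict. An event is in at most $504$ bonds, so the conflicts pay for all bonds that involve an unclean event.

The elements of $\mathcal D$ exceed $L$, and those of $\mathcal D_1$ are less than $2L$. Hence no event lies between two bonded clean events. The bonds between clean events therefore form paths of consecutive events, and by (D2) these paths are chains. Let there be $n_1$ such chains, $n_2$ unclean events, and $n_3$ stray points. A stray point contributes at least $-2K$ to $E''$, so

$$E(u)\ge\kappa n_3+\lambda(n_1+n_2-2Kn_3)\ge\lambda(n_1+n_2+2n_3).$$

Each stray point is one piece and forces at most one additional cut in a chain. This proves (d). $\square$

### 3.2. The matrices

Let $\Pi$ be nonaligned. If any two positions of a block share a row or a column, then the whole block lies in one row or in one column. So one of two cases occurs.

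- *Case 1.* A block contains positions $(a,b)$ and $(a',b')$ with $a\ne a'$ and $b\ne b'$. We then put $c=b$ and $c'=a'$.
- *Case 2.* One block contains two positions $(a,c),(a',c)$, and another block contains two positions $(c',b),(c',b')$.

Apart from $a\ne a'$ and $b\ne b'$, these six indices may coincide. Put

$$\chi=e_a-e_{a'},\qquad \psi=e_b-e_{b'},\qquad h_1=\langle\psi,\chi\rangle\in\{-2,\dots,2\}.$$

In Case 2, exchange $b$ and $b'$ if necessary so that $h_1\ge0$. Apply Lemma 3 with $p_1=-h_1$ in Case 1 and with $p_1=0$ in Case 2. We will use $2K+11$ indices, and all other rows and columns will be zero. Since $p_1$ takes only five values, this defines $n_0$.

Let $S$ be a set of ten indices that contains the six above. Its remaining indices, at least four in number, are called *new*. We choose two vectors $\varphi$ and $v$ supported on $S$.

If $a\ne c'$, put $\varphi^{(a)}=1$, and otherwise put $\varphi^{(a')}=-1$. Use three new indices to give $\varphi$ exactly two entries $1$ and two entries $-1$. All other entries are zero. Each of the values $0,1,-1$ is now taken at a new index.

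If $b\ne c$, put $v=e_b-e_i$, where $i$ is new and $\varphi^{(i)}=\varphi^{(b)}$. Otherwise put $v=e_i-e_{b'}$, where $i$ is new and $\varphi^{(i)}=\varphi^{(b')}$. Then

$$\langle\varphi,\chi\rangle=\langle\psi,v\rangle=1,\qquad \varphi^{(c')}=v^{(c)}=0. \tag{3.1}$$

Name the indices outside $S$ as $(k,\pm)$, for $1\le k\le K$, and $o$. Let $T$ be the matrix that maps coordinate vectors to coordinate vectors as follows. An index $i\in S$ goes to $(1,\pm)$ if $\varphi^{(i)}=\pm1$, and to $o$ otherwise. The index $(k,\pm)$ goes to $(k+1,\pm)$ for $k<K$. The indices $(K,\pm)$ and $o$ go to $o$.

Put $\varphi_0=\varphi$, $\varphi_k=e_{(k,+)}-e_{(k,-)}$, and $\theta=1/(20K)$. For numbers $h_2,\dots,h_{K+2}$, define

$$A=\theta\mathbf 1_S\mathbf 1^T+(1-10\theta)T+v\sum_{k=0}^K\frac{h_{k+2}}{(1-10\theta)^k}\,\varphi_k^T.$$

The *mass* of a state $x_t$ is $m_t=\langle\mathbf 1,x_t\rangle$.

**LEMMA 4.** *Let $|h_k|\le\theta/4$ for $k\ge2$. Then $A$ is column-stochastic, and its entries in the rows of $S$ are at least $\theta/2$. Moreover, $A^{K+2}=\pi\mathbf 1^T$, where $\pi>0$ is independent of the $h_k$ and equals $\theta$ on $S$.*

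*Let $x_{t+1}=Ax_t+f_t$, where $f_t$ is supported on $S$, and where $x_t=\pi$ for all sufficiently negative $t$. Then, on the coordinates in $S$,*

$$x_t=\theta m_{t-1}\mathbf 1_S+f_{t-1}+v\sum_{k=2}^{K+2}h_k\langle\varphi,f_{t-k}\rangle. \tag{3.2}$$

*Proof.* The $\varphi_k$ have disjoint supports, $(1-10\theta)^K\ge1/2$, and $\langle\mathbf 1,v\rangle=0$. This gives the first assertion.

The first two terms of $A$ form an irreducible stochastic matrix. Let $\pi$ be its stationary probability vector. It equals $\theta$ on $S$ and is orthogonal to every $\varphi_k$, so $A\pi=\pi$. We also have $Tv=Av=0$. If $x$ has mass zero, then $A^kx$ is therefore $(1-10\theta)^kT^kx$ plus a multiple of $v$. Since $T^{K+1}x=0$, we get $A^{K+2}x=0$. Hence $A^{K+2}=\pi\mathbf 1^T$.

Finally, $\varphi_0^TA=0$ and $\varphi_k^TA=(1-10\theta)\varphi_{k-1}^T$ for $k\ge1$. Thus $\langle\varphi_k,x_t\rangle=(1-10\theta)^k\langle\varphi,f_{t-1-k}\rangle$, which gives (3.2). $\square$

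We now fix *nominal values* of the $h_k$, together with a delay $d$ and a number $\Lambda$.

- In Case 1, put $d=0$ and $\Lambda=0$.
- In Case 2, put $d=1$ if $h_1>0$. If $h_1=0$, put $d=2$ and $h_2=\theta/8$. Let $\Lambda=h_d/2$. Since $p_1=0$, we may scale down $\lambda$ and all the $p_k$ so that $\sum_{k\ge1}|p_k|<\Lambda$.

In both cases, put $h_{d+k}=-p_k$ for $1\le k\le K$, and set any remaining $h_k$ to zero. For a small rational $\delta>0$, let

$$V=\big(\chi-\delta(p_0+\Lambda)e_a\big)e_c^T,\qquad U=e_{c'}(\psi-\delta\Lambda e_{b'})^T,$$

and define

$$\mathcal M=\begin{cases}\{A,\ A+\delta(V+U)\}&\text{in Case 1},\\ \{A+\delta uV+\delta rU:\ u,r\in\{0,1\}\}&\text{in Case 2}.\end{cases}$$

In Case 1 we have $V+U=(1-\delta p_0)e_ae_b^T-e_{a'}e_{b'}^T$. In both cases the matrices are nonnegative for small $\delta$, and $\mathcal M$ is a $\Pi$-product.

In section 3.3 some of the $h_k$ will be changed by $O(\delta)$, and the estimates below allow for this. All implied constants are independent of the instance and of the switching sequence. One fixed, sufficiently small $\delta$ will therefore serve for all instances.

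For a finite set $u$, consider the trajectory

$$x_{t+1}=(A+\delta u_tV+\delta u_{t-d}U)x_t,\qquad x_t=\pi\ \text{ for } t\le\min u. \tag{3.3}$$

Its mass is eventually constant. Denote the final mass by $G(u)$, and put

$$R(u)=\log G(u)+\delta^2\theta E(u).$$

**LEMMA 5.** *If $G$ is bounded, then the products of matrices in $\mathcal M$ are bounded. Moreover, $R(\{t\})=O(\delta^3)$, and*

$$R(u'\cup u'')=R(u')+R(u'')+O(\delta^3)\quad\text{whenever }\max u'<\min u''. \tag{3.4}$$

*Proof.* Put $K'=K+2$. A product of $K'$ matrices in $\mathcal M$ equals $\pi\mathbf 1^T+O(\delta)$. The map that it induces on probability vectors thus takes values within $O(\delta)$ of $\pi$ and has Lipschitz constant $O(\delta)$.

Consider any trajectory starting at $\pi$, and write $f_t=\delta(u_tV+r_tU)x_t$. We have $x_t/m_t=\pi+O(\delta)$. Since $\langle\psi,\pi\rangle=0$, it follows that $f_t/m_t=\delta\theta u_t\chi+O(\delta^2)$. By (3.1) and (3.2),

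$$\frac{\langle\psi-\delta\Lambda e_{b'},x_t\rangle}{m_t}=\delta\theta\Big(\sum_{k\ge1}h_ku_{t-k}-\Lambda\Big)+O(\delta^2), \tag{3.5}$$

and hence

$$\log\frac{m_{t+1}}{m_t}=\delta^2\theta\Big[r_t\Big(\sum_{k\ge1}h_ku_{t-k}-\Lambda\Big)-(p_0+\Lambda)u_t\Big]+O(\delta^3). \tag{3.6}$$

In both formulas we may, and do, use the nominal values of the $h_k$.

In Case 2, the choice of $r_t$ affects only one coordinate of $x_{t+1}$. Fix $u$, and choose each $r_t$ so as to maximize that coordinate. Since the matrices are nonnegative, the resulting trajectory dominates every other trajectory with the same $u$. The parenthesis in (3.5) equals

$$\Lambda(2u_{t-d}-1)-\sum_{k\ge1}p_ku_{t-d-k},$$

so the maximizing choice is $r_t=u_{t-d}$. In Case 1 this equality holds by definition. Thus every product $M$ of matrices in $\mathcal M$ satisfies $\langle\mathbf 1,M\pi\rangle\le(1+O(\delta))\sup G$, where the factor accounts for the last $d$ steps. As $M\ge0$ and $\pi>0$, the first assertion follows.

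For $r_t=u_{t-d}$, the brackets in (3.6) sum to $-E(u)$. So $R(u)=\sum_t\varrho_t(u)$, where $\varrho_t(u)=O(\delta^3)$ is the error in (3.6). This error vanishes when $u_t=u_{t-d}=0$, which gives the estimate for one point.

For (3.4), assume that $\max u'<0\le\min u''$, and let $u=u'\cup u''$. For $t<0$ we have $\varrho_t(u)=\varrho_t(u')$ and $\varrho_t(u'')=0$. The times $0\le t<2+2K'$ contribute $O(\delta^3)$ to each of the three sums.

Now let $t\ge2+iK'$ with $i\ge2$. Then $\varrho_t(u')=0$, and the brackets for $u$ and $u''$ agree. These two trajectories have used the same matrices since time $2$, so their normalized states differ by at most $(C\delta)^i$ for a constant $C$. Hence $\varrho_t(u)-\varrho_t(u'')=O(\delta(C\delta)^i)$. Summing the geometric series proves (3.4). $\square$

### 3.3. Exact computation along a chain

For $s\in\mathcal D$, we give $h_{d+k}$ a common value $g(s)$ for all $k$ in the window of $s$. By Lemma 3(b), the nominal value of $g(s)$ is $\lambda$ on $\mathcal D_1$ and $0$ on the rest of $\mathcal D$. These are the only coefficients that we change. Put $g(s)=0$ for $s>PL$.

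For a chain with event times $\tau_j$, let $W_j$ be the mass at time $\tau_j$, so that $W_{j+1}$ is the mass after event $j$. Define

$$Z_j=\sum_{t\in F+\tau_j}\langle\varphi,f_t\rangle,\qquad y_j=\sum_{i<j}g\Big(\frac{\tau_j-\tau_i}{D}\Big)Z_i. \tag{3.7}$$

**LEMMA 6.** *Along every chain,*

$$W_{j+1}=\gamma_1W_j+\gamma_2y_j,\qquad Z_j=\gamma_3W_j+\gamma_4y_j, \tag{3.8}$$

*where the $\gamma_i$ are rational, do not depend on $j$, on the chain, or on $g$, and satisfy*

$$\gamma_1=1-\delta^2\theta\lambda|F|^2+O(\delta^3),\quad \gamma_2=\delta|F|+O(\delta^2),\quad \gamma_3=\delta\theta|F|+O(\delta^2),\quad \gamma_4=O(\delta).$$

*Reversing the order of the gaps of a chain does not change $G$.*

*Proof.* By (3.1), $\varphi^TU=0$ and $Vv=0$. Hence $\langle\varphi,f_t\rangle$ vanishes outside the sets $F+\tau_i$. Also, the last term of (3.2) affects $f_t$ only when $t\in F+\tau_j+d$ for some $j$. At each of these times, the part of that term due to earlier events is exactly $y_jv$, because the coefficients are constant on windows.

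Thus (3.2) determines the vectors $f_t$ of event $j$ from $W_j$ and $y_j$. It does so by a fixed linear recursion that involves only the unchanged coefficients $h_k$ with $k\le\ell+1$. This proves (3.8). The coefficient $\gamma_1$ equals $G(F)$, so its expansion follows from (3.6) and Lemma 3(c). The other expansions follow from

$$f_t=\delta\theta u_tW_j\chi+\delta u_{t-d}\,y_je_{c'}+O\big(\delta^2(|W_j|+|y_j|)\big).$$

Let the chain have $k$ events, and write (3.7) as $y=\Gamma Z$, with $\Gamma$ strictly lower triangular. Put $z=(1,\gamma_1,\dots,\gamma_1^{k-1})^T$, and let $J$ be the matrix that reverses the coordinates. Eliminating the $W_j$ from (3.8) gives $Z=\gamma_3z+\Theta y$, where $\Theta$ is a lower triangular Toeplitz matrix that does not depend on the gaps. Therefore

$$G=\gamma_1^k+\gamma_2\gamma_3\sum_{i=0}^{k-1}\langle Jz,(\Gamma\Theta)^i\Gamma z\rangle.$$

Reversal replaces $\Gamma$ by $J\Gamma^TJ$. Since $\Theta=J\Theta^TJ$, each term of the sum is unchanged. $\square$

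We now bring in the instance. Let $\eta=\delta^3$, and define three linear maps of $\mathbb R\times\mathbb R^{20}$ by

$$M_\sigma(\omega,\xi)=(\omega,\eta B_\sigma\xi)\quad(\sigma=1,2),\qquad M_0(\omega,\xi)=(\omega+\eta\langle\alpha,\xi\rangle)\,(1,\eta\beta).$$

For letters $\sigma_1,\sigma_2,\dots$, put $(\omega_0,\xi_0)=(1,0)$ and $(\omega_k,\xi_k)=M_{\sigma_k}(\omega_{k-1},\xi_{k-1})$. Then

$$\omega_k=\prod_{\boldsymbol\sigma}\big(1+\eta^{|\boldsymbol\sigma|+2}\langle\alpha,B_{\boldsymbol\sigma}\beta\rangle\big), \tag{3.9}$$

where $\boldsymbol\sigma$ runs over the words that lie between consecutive zeros of $\sigma_1\cdots\sigma_k$. Call a forward chain *complete* if its walk starts in phase $1$ and ends in phase $P$.

**LEMMA 7.** *From the instance one can compute rational values $g(s)$, within $O(\delta)$ of the nominal ones, such that every complete chain whose frames have letters $\sigma_1,\dots,\sigma_k$ satisfies $G=(1+O(\delta))\,\omega_k$.*

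*Proof.* Put

$$y_*=\frac{1-\gamma_1}{\gamma_2},\qquad Z_*=\gamma_3+\gamma_4y_*,\qquad g_*=\frac{y_*}{Z_*}.$$

By Lemma 6, $Z_*=\delta\theta|F|+O(\delta^2)$ and $g_*=\lambda+O(\delta)$. In terms of the increments $I_j=W_{j+1}-W_j$, equations (3.8) are equivalent to

$$y_j=y_*W_j+\frac{I_j}{\gamma_2},\qquad Z_j=Z_*W_j+\frac{\gamma_4I_j}{\gamma_2}. \tag{3.10}$$

These imply

$$y_j=g_*Z_{j-1}+\frac{I_j}{\gamma_2}+\Big(y_*-\frac{g_*\gamma_4}{\gamma_2}\Big)I_{j-1}. \tag{3.11}$$

We prescribe the masses, define $y_j$ and $Z_j$ by (3.10), and choose $g$ so that (3.7) holds. In frame $k$, the mass after events $2i-1$ and $2i$ is to be $\omega_k+\xi_k^{(i)}$ for $i\le20$. After events $41$ and $42$ it is to be $\omega_k$. We also put a fictitious frame $0$ before the chain, with all masses equal to $1$.

The even-numbered events have $I_j=0$, and so $Z_j=Z_*W_j$. Hence $(\omega_{k-1},\xi_{k-1})$ is a fixed linear function of the $Z_j$ of frame $k-1$, with coefficients $O(1/\delta)$. Each increment in frame $k$ is a linear form in $(\omega_{k-1},\xi_{k-1})$ with coefficients $O(\eta)$. That form depends only on $\sigma_k$ and on the position in the frame. Substituting into (3.11), we obtain

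$$y_j=\sum_{r=1}^{P-1}g_r(q_j)Z_{j-r},$$

where $q_j$ is the symbol of event $j$, and only the current and the preceding frame occur. Since $\eta/\delta^2=\delta$, we have $g_1=\lambda+O(\delta)$ and $g_r=O(\delta)$ for $r>1$. If $s\in\mathcal D$ is the length of a walk of $r$ symbols ending at $q$, put $g(s)=g_r(q)$. This is well defined by (D1), and it gives (3.7).

To realize frame $0$, start from $\pi$ and apply the forcing $f_t=Z_*\chi$ at the time of each fictitious event. This keeps the mass equal to $1$ and produces $Z_j=Z_*$. The derivation of (3.8) applies to the real events that follow. Since (3.7) and (3.8) determine the masses recursively, these are the prescribed masses, and the last one is $\omega_k$.

At the time of the first real event, the state is $\pi+O(\delta)$. It therefore lies between $(1-O(\delta))\pi$ and $(1+O(\delta))\pi$. All subsequent matrices are nonnegative, so the final mass is within a factor $1+O(\delta)$ of $G$. $\square$

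*Proof of Theorem 1.* Part 1 is Lemma 1. For part 2, take the set $\mathcal M$ above, with the coefficients given by Lemma 7.

Suppose that $\langle\alpha,B_{\boldsymbol\sigma}\beta\rangle>0$. The complete chain with letters $(0\boldsymbol\sigma)^{2k}$ has duration linear in $k$. By (3.9) and Lemma 7, its value of $G$ grows exponentially in $k$. Hence $\rho(\mathcal M)>1$.

Suppose that the instance is not solvable. Then $\omega_k\le1$ for all sequences of letters. By Lemmas 7 and 3(c), $R$ is bounded above on complete chains. If $C$ is a complete chain, then so is its $k$-fold repetition $C^k$, and (3.4) gives

$$R(C^k)\ge k\big(R(C)-O(\delta^3)\big).$$

Letting $k\to\infty$, we get $R(C)\le O(\delta^3)$. Every forward chain can be completed by adding at most $2P$ events at its ends. By Lemma 5, the same bound therefore holds for all forward chains. By Lemmas 6 and 3(c), it holds for backward chains too.

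Now cut an arbitrary finite set $u$ into $k\le E(u)/\lambda$ pieces as in Lemma 3(d). By Lemma 5, $R(u)\le O(\delta^3)k$. Thus, for small $\delta$,

$$\log G(u)=R(u)-\delta^2\theta E(u)\le k\big(O(\delta^3)-\delta^2\theta\lambda\big)\le0.$$

By Lemma 5, the products of matrices in $\mathcal M$ are bounded. $\square$

## 4. Asynchronous systems

For a real matrix $A$, let $\mathcal A(A)$ be the set of matrices obtained from the identity by replacing some of its rows by the corresponding rows of $A$. This set has independent rows. We say that a step of (1.1) *updates* the coordinates whose rows come from $A$. A *sweep* updates every coordinate once, one at a time, in some order.

**THEOREM 2.** *From an instance one can compute a rational $378\times378$ matrix $A$ with the following properties. If the instance is not solvable, then the set of products of matrices in $\mathcal A(A)$ is bounded. If it is solvable, then some product of sweeps has spectral radius greater than $1$.*

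*Hence boundedness and the inequality $\rho\le1$ are both undecidable for asynchronous systems, whether or not simultaneous updates are allowed.*

*Proof.* The notation of this section is independent of that of section 3. On $\mathbb R^{22}=\mathbb R\times\mathbb R^{20}\times\mathbb R$, define

$$C_\sigma(s,\xi,f)=(0,B_\sigma\xi,0)\ \ (\sigma=1,2),\qquad C_3(s,\xi,f)=(0,s\beta,0),\qquad C_4(s,\xi,f)=(0,0,\langle\alpha,\xi\rangle).$$

Let $\mathcal K$ be the cone of triples with $s\ge0$, $f\le0$, and $\xi$ in the closed convex cone generated by all the vectors $B_{\boldsymbol\sigma}\beta$. If the instance is not solvable, all four maps preserve $\mathcal K$.

Let $\epsilon>0$ be a small rational number and put $\eta=\epsilon^2$. All implied constants are absolute, so one $\epsilon$ serves for all instances.

*Step 1: The matrix.* We give each row of $A$ as an update rule. There is one *carrier* $w$. There are twelve *clocks* $a_1,\dots,a_4$ and $k_\sigma,k'_\sigma$, for $1\le\sigma\le4$. Each clock $p$ has the rule $p\leftarrow w$.

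There are six *registers* $X,Y_1,\dots,Y_4,Z$. Each consists of $44$ *cells* $v_i^\pm$, $1\le i\le22$. Its *content*, written in brackets, is the vector with entries $(v_i^+-v_i^-)/2$. The rule is

$$v_i^\pm\leftarrow\tfrac12(p-q)\pm\Delta^{(i)},$$

where the clocks $(p,q)$ and the vector $\Delta$ are as follows.

| Register | $(p,q)$ | $\Delta$ |
|---|---|---|
| $X$ | $(a_1,a_2)$ | $\eta(we_1-[Z])$ |
| $Y_\sigma$ | $(k_\sigma,k'_\sigma)$ | $-\eta C_\sigma[X]$ |
| $Z$ | $(a_3,a_4)$ | $\eta\sum_\sigma([Y_\sigma]+\eta C_\sigma[X])$ |

There are $93$ *monitors*, each of which is updated to $\frac12(p-q)$ for some pair $(p,q)$. Five *order monitors* use the pairs $(a_2,a_3)$ and $(k'_\sigma,a_3)$. The $88$ *cell monitors* use $(a_1,v)$ for each cell $v$ of $X$, and $(a_3,v)$ for each cell $v$ of $Z$.

There are eight *switches*, with the rules

$$b_\sigma\leftarrow13w+\tfrac12(k'_\sigma-a_1),\qquad b'_\sigma\leftarrow13w+\tfrac12(a_2-k_\sigma).$$

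Let $\mathcal U$ be the set of clocks, cells, and monitors. The rule for the carrier is

$$w\leftarrow-\big(w-\epsilon P+\eta[X]^{(22)}\big),\qquad P=52\sum_{v\in\mathcal U}(w-v)+\sum_\sigma(27w-b_\sigma-b'_\sigma). \tag{4.1}$$

The number of coordinates is $1+12+264+93+8=378$.

*Step 2: Rounds.* Assume that the instance is not solvable, and that all initial coordinates have modulus at most $1/2$. As long as $|w|\le1$, induction shows that the coordinates in $\mathcal U$ have modulus at most $1+O(\eta)$ and the switches at most $14$. So it suffices to prove that $|w|$ never exceeds $1$.

The updates of $w$ divide the trajectory into *rounds*. The state read by (4.1) is the *closing state* of the round. Other coordinates may be updated together with $w$, and we call such updates *late*. For use in section 5, we allow any number of successive late updates after the closing state, all with the old value of $w$.

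Let $W_t=|w|$ in round $t$. Suppose that $W_{t_1+1}$ is the first value greater than $1$. Up to then, $W_{t+1}-W_t=O(\epsilon)$. Let $t_0$ be least such that $W_t\ge1-\sqrt\epsilon$ for $t_0\le t\le t_1$. Then

$$W_{t_1+1}-W_{t_0}\ge\sqrt\epsilon-O(\epsilon). \tag{4.2}$$

We consider only the rounds $t_0,\dots,t_1$. In each of them, multiply all coordinates by the sign of $w$. This sign alternates, so stored values change sign at the start of each round. With the subscript $t$ denoting closing values and contents,

$$W_{t+1}=W_t-\epsilon P_t+\eta X_t^{(22)}. \tag{4.3}$$

Call a round *tight* if, in its closing state, all coordinates in $\mathcal U$ are at least $3/4$ and all switches are positive. The bounds above give

$$P_t\ge-4-O(\sqrt\epsilon)\ \text{ always},\qquad P_t\ge9-O(\sqrt\epsilon)\ \text{ if round } t\text{ is not tight}. \tag{4.4}$$

*Step 3: Three tight rounds force the schedule.* Call round $t$ *settled* if $t\ge t_0+2$ and rounds $t-2$, $t-1$, and $t$ are tight. Consider such a round.

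The clocks start round $t-1$ negative and close it positive, so they close it at $W_{t-1}$. Late updates then leave the clocks unchanged. They give $O(\eta)$ to cells, at least $-O(\sqrt\epsilon)$ to monitors, and positive values to switches. Consequently, round $t$ starts with all clocks at $-W_{t-1}$, all cells and monitors at most $O(\sqrt\epsilon)$, and all switches negative.

During round $t$, each clock *rises* exactly once, to $W_t$. Write $p\prec q$ if $p$ rises strictly before $q$, and put $H_t=(W_t+W_{t-1})/2$. By the *last update* of a coordinate we mean the one that produces its closing value.

A cell or an order monitor with pair $(p,q)$ can close at $3/4$ or more only if its last update reads a state in which $p$ has risen and $q$ has not. Hence

$$a_1\prec a_2\prec a_3\prec a_4,\qquad k_\sigma\prec k'_\sigma\prec a_3.$$

In particular, every update of a cell in round $t$ gives a value at least $-O(\eta)$.

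The last update of a cell monitor $(p,v)$ must read a state in which $p$ has risen and $v\le-1/2$. At that moment, therefore, $v$ has not been updated since the closing state of round $t-1$. The monitor thus closes at $(W_t+v_{t-1})/2$. Moreover,

$$[X]=-X_{t-1}\ \text{ until } a_1\text{ has risen},\qquad [Z]=-Z_{t-1}\ \text{ until } a_3\text{ has risen}. \tag{4.5}$$

Each switch closes at $13W_t+jH_t$ with $j\in\{-1,0,1\}$. The value $j=1$ requires $k'_\sigma\prec a_1$ for $b_\sigma$, and $a_2\prec k_\sigma$ for $b'_\sigma$. These two conditions exclude each other. The term of $P_t$ with index $\sigma$ is therefore either equal to $W_t-H_t$, in which case one of the two conditions holds, or at least $W_t$.

Call a settled round *good* if the first alternative holds for every $\sigma$. Then

$$P_t\ge-O(\sqrt\epsilon)\ \text{ in good rounds},\qquad P_t\ge1-O(\sqrt\epsilon)\ \text{ in other settled rounds}. \tag{4.6}$$

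*Step 4: Good rounds perform the computation.* In a good round, let $S_t=\{\sigma:k'_\sigma\prec a_1\}$. Once the second clock of a register has risen, that register holds its closing content.

By (4.5), the last updates of $X$ all read $[Z]=-Z_{t-1}$. Those of $Y_\sigma$ all read $[X]=-X_{t-1}$ if $\sigma\in S_t$, and they all read $[X]=X_t$ otherwise. Those of $Z$ read the closing contents of $X$ and of the $Y_\sigma$. Hence

$$X_t=\eta(W_te_1+Z_{t-1}),\qquad Z_t=\eta^2\sum_{\sigma\in S_t}C_\sigma(X_{t-1}+X_t), \tag{4.7}$$

and every pair of cells closes with $v_i^++v_i^-=2H_t$.

Call round $t$ *regular* if rounds $t-1$ and $t$ are both good. In a regular round the contents cancel from $P_t$, both in the cells and in the cell monitors. What remains is a fixed linear form in $W_t,W_{t-1},W_{t-2}$ that vanishes when these are equal. Thus, for absolute constants $c_1$ and $c_2$,

$$P_t=c_1(W_t-W_{t-1})+c_2(W_{t-1}-W_{t-2}). \tag{4.8}$$

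Consider a run of consecutive regular rounds. By (4.8), the sum of $P_t$ over the run telescopes to $O(\sqrt\epsilon)$. Let $d_t$ be the distance from $X_t$ to $\mathcal K$. By (4.7) and the invariance of $\mathcal K$,

$$d_t\le O(\eta^3)(d_{t-1}+d_{t-2}).$$

So $\sum X_t^{(22)}\le\sum d_t=O(1)$ over the run. By (4.3), the whole run increases $W$ by at most $O(\epsilon^{3/2})$.

*Step 5: Counting.* Let $n_1$ be the number of rounds that are not tight, and let $n_2$ be the number of settled rounds that are not good. At most $2n_1+2$ tight rounds are not settled. The number of irregular rounds and the number of maximal regular runs are both $O(n_1+n_2+1)$. By (4.4), (4.6), and Step 4,

$$W_{t_1+1}-W_{t_0}\le-\epsilon\big(9n_1-4(2n_1+2)+n_2\big)+O(\epsilon^{3/2})(n_1+n_2+1)\le9\epsilon.$$

For small $\epsilon$ this contradicts (4.2). Hence all products are bounded.

*Step 6: Solvable instances.* For $S\subset\{1,2,3,4\}$, consider the sweep with the following order:

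1. for each $\sigma\in S$, the clock $k_\sigma$, the cells of $Y_\sigma$, the clock $k'_\sigma$, and $b_\sigma$;
2. $a_1$, the monitors of $X$, the cells of $X$, and $a_2$;
3. for each $\sigma\notin S$, the switch $b'_\sigma$, the clock $k_\sigma$, the cells of $Y_\sigma$, and $k'_\sigma$;
4. the order monitors, $a_3$, the monitors of $Z$, the cells of $Z$, and $a_4$;
5. the remaining switches, and then $w$.

Start with $w=1$ and all other coordinates equal to $-1$, and apply such sweeps for sets $S_1,S_2,\dots$. With the alternating sign convention, (4.3), (4.7), and (4.8) hold identically for $t\ge1$, where $W_{-1}=W_0=W_1=1$ and $X_0=Z_0=0$. By induction, $W_t>0$, $W_{t+1}/W_t=1+O(\epsilon)$, and $X_t=O(\eta W_t)$. The quantity

$$V_t=W_t+\epsilon c_1W_{t-1}+\epsilon c_2W_{t-2}$$

is comparable to $W_t$ and satisfies $V_{t+1}=V_t+\eta X_t^{(22)}$.

Let $\langle\alpha,B_{\boldsymbol\sigma}\beta\rangle>0$. Take $S_t=\emptyset$ for odd $t$. For even $t$, let $S_t=\{\sigma\}$, with $\sigma$ running periodically through the word $3\,\boldsymbol\sigma\,4$. For even $t$, (4.7) gives

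$$X_t=\eta W_te_1,\qquad X_{t+1}=\eta W_{t+1}e_1+\eta^3C_\sigma(X_{t-1}+\eta W_te_1).$$

Thus $X_t^{(22)}$ vanishes except once per period, when it is at least a fixed positive multiple of $W_t$. So $V_t$ grows exponentially, and the product of the sweeps in one period has spectral radius greater than $1$. $\square$

## 5. Applications

### 5.1. Economic and population models

In the Leontief model of [3, section 4.1], uncertain data can be collected by distribution patterns or by consumption patterns, that is, along either direction of the matrix. Each choice leads to a tractable problem. Case 2 of section 3 shows that, for large models, the two cannot be mixed. One binary uncertainty of each kind makes the inequality $\rho\le1$ undecidable.

Case 1 covers, in particular, two matrices that differ only in two diagonal entries. Such a pair describes a population with known migration rates, in an environment that favors one or the other of two sites. It is undecidable whether some sequence of environments makes this population grow without bound.

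### 5.2. Structured uncertainty

In robust control, one usually fixes the structure of an uncertain matrix $\Delta$ and lets the surrounding system be arbitrary. In this setting the dichotomy holds for structures of every size.

**COROLLARY 1.** *Fix a partition of some of the positions of a rectangular matrix $\Delta$, the other entries being zero. The input consists of nonnegative rational matrices $A,B,C$ of any compatible sizes and of a finite set of nonnegative rational values for each block. The inequality $\rho(\{A+B\Delta C\})\le1$ is decidable in polynomial time if every block lies in a row or every block lies in a column. It is undecidable otherwise.*

*Proof.* In the aligned case, split one step into three:

$$x\mapsto(x,Cx)\mapsto(x,\Delta Cx)\mapsto Ax+B\Delta Cx.$$

The resulting block cyclic matrices form an aligned product whose JSR is the cube root of the original one, so Lemma 1 applies.

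In the other case, let $B$ and $C$ place $\Delta$ as a submatrix of a large square matrix, and use the construction of section 3. Put the uncertain entries in $\Delta$ and all the others in $A$. $\square$

### 5.3. The Gauss–Seidel method in arbitrary order

For a matrix $H$ with unit diagonal, the relaxed Gauss–Seidel method for $Hx=0$ makes the updates $x^{(i)}\leftarrow x^{(i)}-\omega(Hx)^{(i)}$, one coordinate at a time.

**COROLLARY 2.** *No algorithm decides, for a rational $379\times379$ matrix $H$ with unit diagonal, whether this method converges to zero for every $\omega\in(0,1)$, every starting point, and every sequence of sweeps.*

*Proof.* In the construction of Theorem 2, add a coordinate $w'$ that is updated to the right-hand side of (4.1). Replace the rule for the carrier by $w\leftarrow w'$. The new matrix $A'$ has zero diagonal. Put $H=I-A'$.

Consider first $\omega=1$. A round now ends when $w$ is updated after a new update of $w'$. Its closing state is the one read by the last update of $w'$, and the updates made in between are late. Other updates of $w$ change nothing, except that $w$ may copy the initial value of $w'$ during the first round. So Steps 2–5 apply. Step 6 also applies, with $w'$ updated just before $w$.

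If the instance is solvable, a product of sweeps has spectral radius greater than $1$ for $\omega=1$. By continuity, this remains true for some $\omega<1$.

If it is not solvable, the products of unrelaxed updates are bounded. So there is a norm $\|\cdot\|_*$ in which they are all nonexpansive. By convexity, so is every update with a parameter in $[0,1]$.

In any five consecutive sweeps, choose individual parameters as follows, giving the parameter $0$ to every coordinate not mentioned. In the first sweep, update $w'$ fully. In the second, update $w$ with parameter $1/2$, which makes it $O(\epsilon\|x\|)$. In the third, update $w'$ and the clocks; in the fourth, the cells; and in the fifth, the monitors and switches. The resulting matrix has norm $O(\epsilon)\le1/2$ for the maximum norm. Hence there is an integer $r$ such that, in any $5r$ sweeps, some choice of parameters gives a product of $\|\cdot\|_*$-norm at most $1/2$.

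An update with parameter $\omega$ is a convex combination of the update with any prescribed parameter in $[0,1]$, taken with weight $\mu=\min\{\omega,1-\omega\}$, and of another nonexpansive update. Expanding a product of $5r$ sweeps with parameter $\omega$, we find that its $\|\cdot\|_*$-norm is at most $1-\frac12\mu^{5r\cdot379}<1$. Thus the method converges. $\square$
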